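# UTILIZING EXPLANATIONS TO MAKE CRUDE AGENTS OPTIMAL: CONSTANT-FACTOR PLANNING IS AS HARD AS HIGH-PRECISION PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained reinforcement learning (RL) agent is often far from optimal. The UTILITY framework proposes to repair it by explaining its mistakes, shaping the reward with the explanation, and training again. This paper asks what such a loop achieves when every retraining is as crude as the first. In a discounted Markov decision process with effective horizon $H$, we drive an agent with small relative error $\delta$ to error $\epsilon$ using $H^{O(1/\log(1/\delta))}\log(H/\epsilon)$ retrainings, changing only the reward and the discount. We then treat planners that merely score 1% on tasks where 99% is attainable. Any such planner yields a high-precision solver, with overhead $2^{O(\sqrt{\log H})}$ times a polylogarithmic factor. Constant-factor planning and high-precision planning therefore have the same running-time exponents. Finally, we prove that overhead $2^{\Omega(\sqrt{\log H})}$ is necessary for refining values by linear shaping schemes.

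## 1 INTRODUCTION

UTILITY (Anonymous, n.d.) explains a non-optimal agent at two levels. The high level is a reward $\hat r$ for which the agent is optimal. The low level is a list of "misleading" state-action pairs. The agent is then retrained with a reward shaped by $r-\hat r$ and with a constraint against the listed pairs. The analysis lets the error of the inner RL solver tend to zero, although an imperfect solver is the reason a repair was needed. This leaves two questions: (1) Can explanations lead to optimality if the solver never gets better? (2) How many retrainings does it take?

The second question gives the first its content. Policy iteration already reaches error $\epsilon$ in $O(H\log(H/\epsilon))$ rounds without any solver, so the target is $H^{o(1)}$ rounds. The obstacle is that a value estimate with error $e$ can have a Bellman residual of order $e$ at every step, hence $He$ in total. The usual argument for refining a solution by its residual therefore needs relative error below about $1/H$.

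**Contribution statement.** We remove this obstacle and obtain three results.

First, we give a shaping schedule that makes an agent with a fixed relative error $\delta\le1/64$ arbitrarily accurate (Theorem 1). The exponent of $H$ in the number of retrainings tends to zero with $\delta$, and that number does not depend on the state space.

Second, we reduce high-precision planning at all states to a very weak task at one start state: score $\alpha$ whenever $0.99$ is possible (Theorem 2). The number of calls and the growth in problem size and horizon are all $2^{O(\sqrt{\log H})}$, up to polylogarithmic factors. In particular, an almost-linear-time constant-factor planner would solve every Markov decision process (MDP) of polynomial horizon to high precision in almost-linear time. To our knowledge, no such equivalence was known for stochastic dynamics.

Third, we prove a matching lower bound for schemes that, like our schedule, shape the reward with linear combinations of earlier value estimates (Theorem 3).

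**Illustrative example.** Take a corridor of $H$ states. In each state the agent can quit for reward $1/4$ or move right. Moving right at the last state pays $1$ and ends the episode. Moving is optimal everywhere, since $(1-1/H)^{H-1}\ge1/e$. Suppose the agent always quits. Its own Q-function flags only the last state, and each correction exposes one more, so the repair takes $H$ rounds.

Now explain the agent against the upper bound $U=1$ on the corridor. Quitting is charged $3/4$ and moving at most $1/H$. A deterministic policy that minimizes these charges to within $0.1$ at every state makes no mistake at all. Our task is to keep producing finer explanations of this second kind from crude answers.

## 2 RELATED WORKS

**Explanation and reward shaping.** UTILITY and RICE (Cheng et al., 2024) use explanations to guide retraining. Our shaping is potential-based (Ng et al., 1999). Trading a shorter discount for a value estimate in the reward is due to earlier work, including Efroni et al. (2018) and Cheng et al. (2021). Used alone, it needs about $b$ solves to lengthen the horizon by a factor $b$. Our recursion uses two.

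**Iterative refinement.** The closest MDP result is that of Graur et al. (2026). They shift rewards by a policy's value and discard very negative actions in order to reduce exact optimization to approximate solves. Rakhsha et al. (2022) correct an exact planner that has an inexact model. Refinement for linear programs (Gleixner et al., 2016) and transshipment (Zuzic, 2023) assumes approximate dual solutions, which our agents do not provide. For deterministic shortest paths on $n$ vertices, Rozhoň et al. (2023) obtain exact distances from $(1+O(1/\log n))$-approximate ones. Our recursion has the shape of a multigrid W-cycle (Hackbusch, 1985). Recursive solvers with similar overhead are known for uncontrolled Markov chains (Cohen et al., 2017).

**Boosting.** Brukhim et al. (2022) and Ghai & Singh (2024) reduce RL to weak supervised learning under coverage and completeness conditions. Their overhead is polynomial in $H$ and $1/\epsilon$, which would be vacuous for our question. Our two inner loops adapt the standard devices of sequential repetition and random hashing (Valiant & Vazirani, 1986).

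## 3 A SOUND TWO-LEVEL EXPLANATION

An MDP has a finite or countable state set $\mathcal S$, finitely many actions per state, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, and discount $\gamma=1-1/H$ with $H\ge2$. For a finite MDP, let $n$, $m$ and $N$ count the states, the state-action pairs and the nonzero transition probabilities. Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. All functions are bounded, inequalities between them are pointwise, and $\log$ has base two.

A *task* $(\rho,\beta)$ keeps $P$ but has a real-valued reward $\rho$ and a discount $\beta\in[0,1)$. Its value functions are $V^\pi$, $V^*$ and $Q^*$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. For a cost $c$, let $C_c^\pi$ be the expected $\beta$-discounted total cost and $C_c^*=\min_\pi C_c^\pi$.

**The high-level explanation.** For any $U:\mathcal S\to\mathbb R$, all policies have value $U$ under the reward $\hat r=U-\beta PU$. In particular, the agent is optimal for $\hat r$. Such a reward becomes informative when it dominates the true reward and $U$ is small.

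**The low-level explanation.** We measure how misleading a pair is by the excess of $\hat r$ over the true reward.

**Definition 1.** *The misleading level of $U$ in the task $(\rho,\beta)$ is $l=U-\rho-\beta PU$. The explanation $U$ is **sound with resolution $w$** if $l\ge0$ and $U\le V^*+w$.*

The condition $l\ge0$ is feasibility in the usual linear program for $V^*$. UTILITY uses the level $\max_{a'}Q^\pi(s,a')-Q^\pi(s,a)$, which missed almost every mistake in the corridor. A sound explanation measures every mistake to within its resolution.

**Lemma 1.** *Let $U$ be sound with resolution $w$. Then:*

*(i) $C_l^\pi=U-V^\pi$ for every $\pi$, and hence $0\le C_l^*=U-V^*\le w$.*

*(ii) $|l(s,a)-(V^*(s)-Q^*(s,a))|\le w$ for every pair.*

*(iii) A policy that minimizes $l$ at every state is $w/(1-\beta)$-optimal.*

All proofs are in Appendix B.

## 4 UTILIZING THE EXPLANATION TO REACH OPTIMALITY

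### 4.1 PROBLEM FORMULATION

We consider two black boxes. The first works in the original environment and has a small fixed error.

**Definition 2.** *A **$\delta$-accurate agent** is a procedure $\mathrm{Train}(c,\beta)$. Given a discount $\beta\le\gamma$ and a cost $c\ge0$ with $C_c^*\le1$, it returns $y$ with $\|y-C_c^*\|_\infty\le\delta$.*

For example, $y$ can be the evaluation of a policy whose cost is within a factor $1+\delta$ of optimal at every state. The errors may be adversarial and may differ from call to call.

The second black box promises far less on each task. A *goal task* is a finite discounted MDP with a start state $s_0$ and an absorbing goal. Its reward is $1$ at the goal and $0$ elsewhere. If its discount is $\beta$, the *score* of a policy is $(1-\beta)V^\pi(s_0)\in[0,1]$.

**Definition 3.** *An **$\alpha$-planner** takes a goal task and returns a deterministic stationary policy. If some policy scores at least $0.99$, then with probability at least $1/2$ the returned policy scores at least $\alpha$.*

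Any constant-factor approximation algorithm is an $\alpha$-planner for a constant $\alpha$. So is any algorithm with additive error $0.98/(1-\beta)$.

### 4.2 THEORETICAL FRAMEWORK

We give two transformations, assemble them into three nested loops, and analyze the loops from the inside out.

#### 4.2.1 PROBLEM TRANSFORMATION

By Lemma 1(i), one call $\mathrm{Train}(l/w,\beta)$ determines $V^*$ to within $\delta w$. The resulting estimate need not be sound, so it cannot be used for the next call. We restore soundness in a task of shorter horizon.

**Lemma 2** (changing the horizon)**.** *Let $V^*$ be the optimal value of $(\rho,\beta)$, and suppose $V^*-e\le L\le V^*$. Let $0\le\beta'\le\beta$ satisfy $1-\beta'\le b(1-\beta)$, and put $\rho'=\rho+(\beta-\beta')PL$.*

*(i) If $U$ is sound for $(\rho,\beta)$ with resolution $w$, then it is sound for $(\rho',\beta')$ with resolution $w+e$.*

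*(ii) If $U'$ is sound for $(\rho',\beta')$ with resolution $w'$, then $U'+(b-1)(e+w')$ is sound for $(\rho,\beta)$ with resolution $b(e+w')$.*

Moving to the shorter horizon is nearly free, and returning costs a factor $b$. Two refinements at the shorter horizon will pay for that factor.

The second transformation turns a cost into random bans. An *episode with bans* proceeds as follows. When $(s,a)$ is played, the episode is lost with probability $\min\{1,\delta c(s,a)\}$. If it is not lost, it is won with probability $1-\beta$ and otherwise moves according to $P$. Let $W^\pi(s)$ be the probability of winning from $s$, and let $W^*=\max_\pi W^\pi$.

**Lemma 3** (replacing costs by bans)**.** *If $c\ge0$, $C_c^*\le1$ and $0<\delta<1$, then $C_c^*-\delta\le(1-W^*)/\delta\le C_c^*$.*

#### 4.2.2 THE PROPOSED ALGORITHM

Fix $\delta\le1/64$ and set
$$b=\frac1{4\sqrt\delta},\qquad J=\lceil\log_bH\rceil,\qquad\gamma_j=\max\{0,\,1-b^j/H\}.$$
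Thus $\gamma_0=\gamma$ and $\gamma_J=0$.

---
**Algorithm 1** Refining a sound explanation

**Input:** reward $r$ and target resolution $\epsilon$

1. Set $U\leftarrow H$ and $w\leftarrow H$.
2. While $w>\epsilon$, set $U\leftarrow\mathrm{Refine}(0,r,U,w)$ and then $w\leftarrow\sqrt\delta\,w$.
3. Return $U$.

**Procedure** $\mathrm{Refine}(j,\rho,U,w)$

4. $y\leftarrow\mathrm{Train}\big((U-\rho-\gamma_jPU)/w,\ \gamma_j\big)$ and $L\leftarrow U-w(y+\delta)$.
5. If $j=J$, return $L+2\delta w$.
6. $\rho'\leftarrow\rho+(\gamma_j-\gamma_{j+1})PL$.
7. $U_1\leftarrow\mathrm{Refine}(j+1,\rho',U,2w)$.
8. $U_2\leftarrow\mathrm{Refine}(j+1,\rho',U_1,2\sqrt\delta\,w)$.
9. Return $U_2+4(b-1)\delta w$.
---

If a $\delta$-accurate agent is available, this is the whole algorithm. Otherwise two further loops build one from an $\alpha$-planner, for a finite MDP and a failure probability $p$. Their parameters are
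$$\xi=\frac{\delta^2}{\log(32n)},\quad\zeta=\frac{\xi}{20},\quad k=\Big\lceil\frac8{\zeta^2}\ln\frac{200}\alpha\Big\rceil,\quad R=\Big\lceil\frac{128\log(4n)}\xi\Big(\frac1\xi+\ln\frac1p\Big)\Big\rceil.$$

**The inner loop.** Its input is a function $\underline W$ with $0\le\underline W\le W^*$ and a partition of $\mathcal S$ into $B$ buckets, some possibly empty. In one *trial*, the environment draws a bucket uniformly and the policy has two options.

- It can pass, and then wins with probability $1/2$.
- It can name a state $s$ in the bucket. With probability $1/2$, an episode with bans is then played from $s$. Otherwise the trial is won with probability $1-\underline W(s)$.

Naming $s$ and following $\pi$ therefore wins with probability $\frac12+\frac12(W^\pi(s)-\underline W(s))$.

For each multiple $v$ of $\zeta/4$ in $[0,1]$, form a goal task that plays $k$ trials in sequence. Its state includes a counter holding the numbers of trials played and won. It ends in the goal if at least $kv$ trials are won, and in a zero-reward sink otherwise. Its effective horizon is $200k(H+2)$. Call the planner on each of these tasks. Fixing the counter in a returned policy gives a policy for one trial. The loop outputs all such trial policies.

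**The middle loop.** Start with $\underline W=0$ and repeat the following $R$ times.

1. Draw $B$ uniformly from $\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$. Assign the states to $B$ buckets independently and uniformly.
2. Run the inner loop.
3. For each output policy, with restriction $\pi$ to $\mathcal S$, compute $\widehat W$ with $W^\pi-\xi\le\widehat W\le W^\pi$. Set $\underline W\leftarrow\max\{\underline W,\widehat W\}$.

Then return $y=(1-\underline W)/\delta$ as the answer to $\mathrm{Train}(c,\beta)$.

**The outer loop.** This is Algorithm 1. It never inspects $P$. A term $Pg$ in a cost is realized by charging $g(s')$ on arrival at $s'$, and every such $g$ is a linear combination of a constant and earlier answers.

#### 4.2.3 THEORETICAL ANALYSIS

**Lemma 4** (accuracy of the inner loop)**.** *With probability at least $1/2$, some output policy wins a trial with probability within $\zeta$ of the best possible.*

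**Lemma 5** (accuracy of the middle loop)**.** *With probability at least $1-p$, the returned $y$ satisfies $\|y-C_c^*\|_\infty\le\delta$.*

**Theorem 1** (convergence of the outer loop)**.** *Let $\delta\le1/64$ and $0<\epsilon<H$. With any $\delta$-accurate agent, Algorithm 1 returns a sound explanation for $(r,\gamma)$ with resolution $\epsilon$. The number of calls to the agent is at most*
$$4\,H^{2/\log(1/(16\delta))}\left\lceil\frac{2\log(H/\epsilon)}{\log(1/\delta)}\right\rceil.$$

By Lemma 1(iii), resolution $\epsilon/H$ gives an $\epsilon$-optimal policy. Combining the three loops gives the main result.

**Theorem 2** (optimality from a crude planner)**.** *There is an absolute constant $c_0$ with the following property. Given a finite MDP and $\alpha,\epsilon\in(0,1/2]$, put*
$$\Gamma=2^{c_0\sqrt{\log H}}\,\log^{c_0}\frac{nH}{\alpha\epsilon}.$$
*With any $\alpha$-planner, one can find, with probability at least $0.9$, a policy that is $\epsilon$-optimal at every state. This takes at most $\Gamma$ calls to the planner and $\Gamma N$ further arithmetic operations. Every goal task has at most $\Gamma n$ states, $\Gamma m$ pairs and $\Gamma N$ nonzero transitions, and has effective horizon at most $\Gamma H$.*

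**Corollary 1.** *Fix $\mu,\nu\ge0$. If an $\alpha$-planner runs in time $O(N^\mu H^\nu)$, then $\epsilon$-optimal policies can be computed in time $\Gamma^{O(1)}(N+N^\mu H^\nu)$. If a planner that only samples transitions runs in time $O(m^\mu H^\nu)$, the bound is $\Gamma^{O(1)}(N+m^\mu H^\nu)$.*

A high-precision solver is itself a $1/2$-planner. The two problems thus admit the same exponents $\mu\ge1$ and $\nu\geq0$, up to $o(1)$. Since $\alpha$ enters only through its logarithm, even an inverse-polynomial score suffices.

The corollary also bears on the gap between samples and computation. A constant error in score needs only $\tilde O(mH)$ samples (Li et al., 2020). Matching this in running time, at that one accuracy, would give high precision in time $\Gamma^{O(1)}(N+mH)$. The bound of Jin et al. (2024) is $\tilde O(N+mH^2)$.

## 5 LOWER BOUND

One might expect a better schedule to need only polylogarithmic overhead. We rule this out for a class that contains Algorithm 1.

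**Definition 4.** *A **linear scheme** makes $T$ calls $y_t=\mathrm{Train}(c_t,\beta_t)$ with $c_t=a_tr+f_t+Pg_t$. Here $a_t$ is a scalar, and $f_t,g_t$ are linear combinations of $1,y_1,\dots,y_{t-1}$. It outputs a linear combination $U$ of $1,y_1,\dots,y_T$. The discounts and coefficients are fixed in advance and may depend arbitrarily on $H$ and $\delta$. Every call must meet the input conditions of Definition 2.*

One call estimates $V^*$ to within $\delta H$. The next theorem bounds the cost of roughly squaring this relative error.

**Theorem 3.** *Let $\delta\le1/2$. Suppose a linear scheme achieves $\|U-V^*\|_\infty\le\delta^2H/16$ for every one-action MDP and every $\delta$-accurate agent. Then, with $d=T+2$,*
$$H\le9\,\big(22\,d^2/\delta^3\big)^{\lceil\log d\rceil}.$$
*Consequently $d/\delta\ge2^{\Omega(\sqrt{\log H})}$. If $\delta\le2^{-\sqrt{\log H}}$, then also $d\ge H^{\Omega(1/\log(1/\delta))}$.*

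For $\delta\le1/64$, Theorem 1 reaches this accuracy with at most $24H^{2/\log(1/(16\delta))}$ calls. Its exponent is therefore optimal up to a constant factor when $\delta\le2^{-\sqrt{\log H}}$. If a call costs a fixed positive power of $1/\delta$, the least total cost of a linear scheme is $2^{\Theta(\sqrt{\log H})}$.

## 6 CONCLUSION

A loop of explaining, shaping and retraining can reach optimality although the agent never improves. Keeping the explanations sound across a hierarchy of discounts makes the overhead subpolynomial in the horizon. As a result, settling for a constant fraction of the optimal return cannot improve the running-time exponents of general MDP planning.

The results have three limitations. First, they count calls and computation. Sampled shaped costs become noisy as the resolution shrinks, so statistical lower bounds still apply. Second, shaping alone is shown to work only for small $\delta$, and weaker planners must accept tasks with bans, restarts and a counter. Third, Theorem 3 concerns value estimation by linear schemes. It does not exclude polylogarithmic overhead for reductions that inspect $P$, and it is not known to be tight for constant $\delta$.

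## REFERENCES

A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In *SODA*, 2019.

Anonymous. Utilizing explainable reinforcement learning to improve reinforcement learning: A theoretical and systematic framework. Manuscript, n.d.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

N. Brukhim, E. Hazan, and K. Singh. A boosting approach to reinforcement learning. In *NeurIPS*, 2022.

C.-A. Cheng, A. Kolobov, and A. Swaminathan. Heuristic-guided reinforcement learning. In *NeurIPS*, 2021.

Z. Cheng, X. Wu, J. Yu, S. Yang, G. Wang, and X. Xing. RICE: Breaking through the training bottlenecks of reinforcement learning with explanation. In *ICML*, 2024.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *STOC*, 2017.

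M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. In *ICML*, 2018.

U. Ghai and K. Singh. Sample-efficient agnostic boosting. In *NeurIPS*, 2024.

A. M. Gleixner, D. E. Steffy, and K. Wolter. Iterative refinement for linear programming. *INFORMS Journal on Computing*, 28(3), 2016.

A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.

W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. In *NeurIPS*, 2024.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In *NeurIPS*, 2020.

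A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. In *NeurIPS*, 2022.

V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, and G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. In *STOC*, 2023.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

G. Zuzic. A simple boosting framework for transshipment. In *ESA*, 2023.

## A NOTIONS AND CITED RESULTS

The norm of a matrix is its largest absolute row sum. Besides standard facts on discounted MDPs and Hoeffding's inequality, we use two published results.

**Fact 1** (Cohen et al., 2018; Ahmadinejad et al., 2019)**.** Let $A$ be a nonnegative $n\times n$ matrix with at most $N$ nonzero entries, where $N\ge n$, and with row sums at most $1-1/H$. Let $f\in[0,1]^n$. With probability at least $1-p$, one can compute $(I-A)^{-1}f$ to within $\xi$ in every coordinate using $N\,\mathrm{polylog}(nH/(\xi p))$ arithmetic operations.

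**Fact 2** (Markov's inequality; Borwein & Erdélyi, 1995)**.** On an interval of length $\ell$, a real polynomial $F$ of degree at most $d$ satisfies $\sup|F'|\le(2d^2/\ell)\sup|F|$. Applying linear functionals gives the same bound for the norm of a matrix polynomial.

## B PROOF

### B.1 PROOF OF LEMMA 1

Under any policy, the expected discounted sum of $U-\beta PU$ telescopes to $U$. Hence $C_l^\pi=U-V^\pi$, which is nonnegative because $l\ge0$. This proves (i).

Since $Q^*=\rho+\beta PV^*$, we have
$$l-(V^*-Q^*)=(U-V^*)-\beta P(U-V^*)\in[-w,w],$$
which is (ii). Applied to an optimal action, it gives $\min_al(s,a)\le w$. The minimizing policy therefore satisfies $V^*-V^\pi\le C_l^\pi\le w/(1-\beta)$. ∎

### B.2 PROOF OF LEMMA 2

Let $V'$ be the optimal value of $(\rho',\beta')$. The function $V^*$ solves the Bellman optimality equation with discount $\beta'$ and reward $\rho+(\beta-\beta')PV^*$. That reward exceeds $\rho'$ by an amount between $0$ and $(\beta-\beta')e\le(1-\beta')e$. Hence
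$$V^*-e\le V'\le V^*.\tag{1}$$
For any function $X$, its misleading levels $l_X$ in $(\rho,\beta)$ and $l'_X$ in $(\rho',\beta')$ satisfy
$$l'_X=l_X+(\beta-\beta')P(X-L).\tag{2}$$

(i) We have $U\ge V^*\ge L$, so (2) gives $l'_U\ge0$. By (1), $U\le V'+e+w$.

(ii) By (1), $U'\le V^*+w'\le L+e+w'$. Also $\beta-\beta'\le(b-1)(1-\beta)$. So (2) gives
$$l_{U'}\ge-(1-\beta)(b-1)(e+w').$$
Adding a constant to $U'$ raises its level by $1-\beta$ times that constant. The shifted function therefore has nonnegative level. It exceeds $V^*$ by at most $w'+(b-1)(e+w')\le b(e+w')$. ∎

### B.3 PROOF OF LEMMA 3

Put $F=1-W^*$ and $q=\min\{1,\delta c\}$. Then $F$ is the fixed point of the monotone contraction
$$X\mapsto\min_a\,[\,q+(1-q)\beta PX\,].$$
This map sends $\delta C_c^*$ to a function at most $\delta C_c^*$. Hence $F\le\delta C_c^*\le\delta$.

Let $\pi$ attain the minimum at $F$. Its actions have $q\le F<1$, so $q=\delta c$ there. Along $\pi$,
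$$F=q(1-\beta PF)+\beta PF\ge\delta(1-\delta)c+\beta PF.$$
Iterating gives $F\ge\delta(1-\delta)C_c^\pi\ge\delta(1-\delta)C_c^*\ge\delta(C_c^*-\delta)$. ∎

### B.4 PROOF OF LEMMA 4

Let $v^*\ge1/2$ be the best probability of winning a trial. Consider a threshold $v$ in the grid with $v^*-\zeta/2\le v\le v^*-\zeta/4$.

Under any policy, a trial takes at most $H+2$ steps in expectation. So the duration $\tau$ of all $k$ trials has mean at most $k(H+2)$. If every trial is played optimally, Hoeffding's inequality bounds the probability of missing the goal by $e^{-k\zeta^2/8}\le0.005$. With $\gamma_+$ the discount of the goal task, the score is then
$$\mathbb E[\gamma_+^\tau\mathbf 1\{\text{goal}\}]\ge0.995-(1-\gamma_+)\mathbb E\tau\ge0.99.$$
Thus, with probability at least $1/2$, the planner's policy scores at least $\alpha$. It then reaches the goal with probability at least $\alpha$.

The counter is constant during a trial, so every trial is played by one of the output trial policies. Suppose all of them win with probability less than $v^*-\zeta\le v-\zeta/2$. The number of wins is then stochastically dominated by a binomial variable with parameters $k$ and $v-\zeta/2$. The goal is reached with probability at most $e^{-k\zeta^2/2}<\alpha$, a contradiction. ∎

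### B.5 PROOF OF LEMMA 5

The gap $g=W^*-\underline W$ stays in $[0,1]$ and never increases. Define
$$\Phi=\sum_s2^{g(s)/\xi}.$$
If $\Phi<32n$, then $g\le\xi\log(32n)=\delta^2$. In that case $y$ exceeds $(1-W^*)/\delta$ by an amount in $[0,\delta]$, and Lemma 3 gives $\|y-C_c^*\|_\infty\le\delta$. It remains to show that $\Phi$ falls below $32n$.

**A heavy class.** Suppose $\Phi\ge32n$ at the start of a round. States with $g<4\xi$ contribute at most $16n\le\Phi/2$. Group the other states by $i=\lfloor g/\xi\rfloor$. There are at most $1/\xi$ classes, so some class, with index $i\ge4$ and size $q$, satisfies
$$q\,2^{i+1}\ge\xi\Phi/2.\tag{3}$$
With probability at least $1/\log(4n)$, the round draws the value of $B$ with $q\le B<2q$. Condition on this. The expected number of buckets that meet the class is at least $B(1-e^{-1/2})>0.39B$.

**Progress in a bucket.** One stationary policy attains $W^*$ at all states. Hence the best winning probability of a trial is
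$$\frac12+\frac1{2B}\sum_{\mathcal B}\max_{s\in\mathcal B}g(s),$$
where the sum is over buckets and an empty maximum is zero.

With probability at least $1/2$, whatever the partition, Lemma 4 supplies a trial policy within $\zeta$ of this value. Let $\pi$ be its restriction to $\mathcal S$. If it passes in bucket $\mathcal B$, define the deficit of $\mathcal B$ to be $\max_{\mathcal B}g$. If it names $s$, define the deficit to be
$$\Big[\max_{\mathcal B}g-g(s)\Big]+\big[W^*(s)-W^\pi(s)\big].\tag{4}$$
The deficits are nonnegative, and their average is at most $2\zeta=\xi/10$. So at most $B/10$ buckets have deficit above $\xi$.

Take a bucket that meets the heavy class and has deficit at most $\xi$. The policy does not pass there, since $\max_{\mathcal B}g\ge4\xi$. Both brackets in (4) are at most $\xi$. The named state therefore has gap at least $(i-1)\xi$ before the update and at most $2\xi$ after it. Its term in $\Phi$ drops by at least $2^{i-1}-4\ge2^{i-2}$.

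**Summing up.** Different buckets name different states. By (3), the expected drop of $\Phi$ is at least
$$\frac1{\log(4n)}\cdot\frac12\cdot0.29\,q\cdot2^{i-2}\ge\frac{\xi\,\Phi}{128\log(4n)}.$$
Since $\Phi$ never increases, each round multiplies $\mathbb E[\Phi\,\mathbf 1\{\Phi\ge32n\}]$ by at most $1-\xi/(128\log(4n))$. Initially $\Phi\le n2^{1/\xi}$. After $R$ rounds,
$$\Pr(\Phi\ge32n)\le2^{1/\xi}e^{-1/\xi-\ln(1/p)}\le p.\qquad∎$$

### B.6 PROOF OF THEOREM 1

We prove the following by downward induction on $j$. *If $U$ is sound for $(\rho,\gamma_j)$ with resolution $w$, then $\mathrm{Refine}(j,\rho,U,w)$ makes only valid calls to the agent and returns a sound explanation for that task with resolution $\sqrt\delta\,w$.*

By Lemma 1(i), the call in line 4 is valid and its optimal cost is $(U-V^*)/w$. Hence
$$V^*-2\delta w\le L\le V^*.$$
If $j=J$, the discount is zero and $V^*=\max_a\rho$. Every upper bound on $V^*$ then has nonnegative level. So $L+2\delta w$ is sound with resolution $2\delta w\le\sqrt\delta\,w$.

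If $j<J$, apply Lemma 2 with $\beta=\gamma_j$, $\beta'=\gamma_{j+1}$ and $e=2\delta w$. By part (i), $U$ is sound for $(\rho',\gamma_{j+1})$ with resolution $w+2\delta w\le2w$. By the induction hypothesis, $U_1$ and $U_2$ are sound for that task with resolutions $2\sqrt\delta\,w$ and $2\delta w$. By part (ii), line 9 returns a sound explanation for $(\rho,\gamma_j)$ with resolution $4b\delta w=\sqrt\delta\,w$. This completes the induction.

The initial $U=H$ has level $1-r\ge0$ and resolution $H$. Line 2 therefore needs $\lceil2\log(H/\epsilon)/\log(1/\delta)\rceil$ iterations. Each makes $2^{J+1}-1<4H^{1/\log b}$ calls, and $\log b=\frac12\log(1/(16\delta))$. ∎

### B.7 PROOF OF THEOREM 2 AND COROLLARY 1

Take $\delta=2^{-2\sqrt{\log H}-4}\le1/64$ and run Algorithm 1 to resolution $\epsilon/H$. By Theorem 1, it makes $T=O(2^{\sqrt{\log H}}\log(H/\epsilon))$ calls to Train. Implement each by the middle loop with $p=1/(20T)$.

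Each evaluation in the middle loop solves
$$W^\pi=(1-q)\big[(1-\beta)+\beta P^\pi W^\pi\big],\qquad q(s)=\min\{1,\delta c(s,\pi(s))\}.$$
This system is covered by Fact 1. Solve it to within $\xi/2$ and subtract $\xi/2$. Choose the solver's failure probabilities to sum to at most $1/20$.

With probability at least $0.9$, every call to Train is then answered correctly. On that event, Theorem 1 and Lemma 1(iii) give an $\epsilon$-optimal policy. If an earlier failure produces a negative cost, the run is aborted.

The numbers $T$, $1/\xi$, $k$ and $R$ are bounded by a fixed polynomial in $1/\delta$ and $\log(nH/(\alpha\epsilon))$. There are $O(TR/\zeta)$ planner calls and $O(TRk^2/\zeta)$ evaluations. A trial has $O(n)$ states, $O(m)$ pairs and $O(N)$ transitions, and a goal task contains at most $k^2$ copies of it. All the stated bounds follow for a sufficiently large $c_0$.

For the corollary, substitute these sizes into the planner's running time. Sampling access to each goal task can be prepared in time linear in its size. ∎

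### B.8 PROOF OF THEOREM 3

**The instances.** For $x\in[0,1]$, take two states $\pm1$ that are exchanged with probability $x/2$ at each step. The function $\chi(s)=s$ satisfies $P\chi=(1-x)\chi$. Every function is a constant plus a multiple of $\chi$. Call the two coefficients its *even part* and *odd part*.

Choose $e_0,\dots,e_{T+1}\in[-\delta,\delta]$. Let the reward be $r=\frac12+e_0\chi$, and let the agent answer call $t$ with the exact cost-to-go plus $e_t\chi$. The odd part of $V^*/H$ is $\phi(x)e_0$, where
$$\phi(x)=\frac1{1+(H-1)x}.$$

**Matrix form.** Let $z_0=e_0$, let $z_t$ be the odd part of $y_t$ for $1\le t\le T$, and add an unused coordinate $z_{T+1}=e_{T+1}$. Let $v_0=0$, let $v_t$ be the odd part of $c_t/(1-\beta_t)$ for $1\le t\le T$, and let $v_{T+1}$ be the odd part of $U/H$. By Definition 4,
$$v=A(x)z,\qquad z=D(x)v+e.$$
Here $A(x)$ is a strictly lower triangular $d\times d$ matrix that is affine in $x$. The matrix $D(x)$ is diagonal, with entries $(1-\beta_t)/(1-\beta_t+\beta_tx)\in[0,1]$ for $1\le t\le T$ and zeros at both ends. Define
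$$F(x,u)=A(x)\big(I-D(u)A(x)\big)^{-1}=\big(I-A(x)D(u)\big)^{-1}A(x).$$
By nilpotency, $F(x,u)$ is a polynomial in $x$ of degree at most $d$. Also $v=G(x)e$, where $G(x)=F(x,x)$.

Since $c_t\ge0$, its odd part is at most its even part in absolute value. The even part of $c_t/(1-\beta_t)$ equals that of $C^*_{c_t}$, which is at most $1$. Hence $|v_t|\le1$ for $t\le T$. The accuracy of the output gives $|v_{T+1}-\phi(x)e_0|\le\delta^2/16$, and so $|v_{T+1}|\le1$.

These bounds hold for every $e$. Put $K=1/\delta$, and let $\mathbf e_0$ be the first unit row vector. For all $x\in[0,1]$,
$$\|G(x)\|\le K,\qquad\|G_{T+1,\cdot}(x)-\phi(x)\mathbf e_0\|_1\le\delta/16.\tag{5}$$
With $\Delta=D(u)-D(x)$, which has norm at most $1$, the resolvent identity gives
$$F(x,u)=G(x)+F(x,u)\,\Delta\,G(x)=G(x)+G(x)\,\Delta\,F(x,u).\tag{6}$$

**Slow variation.** Put $\Lambda_j=\frac12(22d^2K^3)^{-j}$. We claim that, for every interval $\mathcal I$ of at most $2^j$ consecutive indices, the diagonal block $F_{\mathcal I}$ satisfies
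$$\|F_{\mathcal I}(x,u)-F_{\mathcal I}(u,u)\|\le\frac{|x-u|}{\Lambda_j}\quad\text{whenever }x,u\in[0,1],\ |x-u|\le\Lambda_j.\tag{7}$$
Together with (5), this implies $\|F_{\mathcal I}(x,u)\|\le2K$ in the same range.

For $j=0$ the block is zero. For the induction step, split $\mathcal I$ into an earlier and a later interval, each of length at most $2^j$, and label them $1$ and $2$. All the matrices are lower triangular, so (6) also holds on $\mathcal I$ and on each part. Its blocks give
$$F_{21}(I-\Delta_1G_{11})=(I+F_{22}\Delta_2)G_{21},\qquad(I-\Delta_1G_{11})(I+\Delta_1F_{11})=I.$$
Therefore
$$F_{21}=(I+F_{22}\Delta_2)\,G_{21}\,(I+\Delta_1F_{11}).$$
For $|x-u|\le\Lambda_j$, the induction hypothesis yields $\|F_{21}\|\le9K^3$, and thus $\|F_{\mathcal I}(x,u)\|\le11K^3$. For fixed $u$, these values of $x$ form an interval of length at least $\Lambda_j$. On that interval, Fact 2 gives
$$\|\partial_xF_{\mathcal I}(x,u)\|\le22d^2K^3/\Lambda_j=1/\Lambda_{j+1}.$$
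This proves (7) for $j+1$.

**Conclusion.** Let $\Lambda=\Lambda_{\lceil\log d\rceil}$, $u=0$ and $x=1/(H-1)$. Then $\phi(u)=1$ and $\phi(x)=1/2$. Suppose $x\le\Lambda$, so that $\|F(x,0)\|\le2K$. Row $0$ of $F$ vanishes. The second identity in (6) and the second bound in (5) therefore give
$$|F_{T+1,0}(x,0)-\tfrac12|\le\frac\delta{16}(1+2K)\le\frac3{16}.$$
By (5), also $|F_{T+1,0}(0,0)-1|\le1/16$. Now (7) forces $x/\Lambda\ge1/4$.

So $x\ge\Lambda/4$ in every case, and $H\le1+4/\Lambda$, which gives the stated bound. Taking logarithms,
$$\log H=O\big(\log d\cdot\log(d/\delta)\big).$$
This implies $\log(d/\delta)=\Omega(\sqrt{\log H})$. If $d\le1/\delta$, it also implies $\log d=\Omega(\log H/\log(1/\delta))$. If instead $d>1/\delta\ge2^{\sqrt{\log H}}$, then $\log d>\log(1/\delta)\ge\log H/\log(1/\delta)$ directly. ∎
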